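# Herding Provably Misses Maximum Entropy: A Dichotomy via Bounded Greedy Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Herding converts a vector of moments into a deterministic sequence of samples. It was proposed as a substitute for fitting a maximum entropy model and sampling from it. It is known to reproduce that model for independent bits, and experiments suggest that it fails elsewhere, but the models on which it succeeds have not been characterized. We give the characterization for graphical models: herding converges to the maximum entropy distribution for almost every moment vector if and only if the graph is a disjoint union of cliques. This holds for any initialization and any tie-breaking rule. The failure has a general cause. For integer features and almost every moment vector, the herding weights are absorbed by a finite union of polytopes, and the average limiting frequencies are polynomials in the moments. Maximum entropy probabilities are polynomials only for independence models. For every other model, after almost any linear change of the features and for almost every moment vector, every run of herding converges to a wrong distribution.

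## 1 Introduction

Fitting a Markov random field to observed moments and sampling from the fitted field are both hard in general. Herding (Welling, 2009) replaces the two tasks by one greedy recursion. Its first $n$ samples match the moments with error $O(1/n)$, while independent samples give $O(1/\sqrt n)$ (Chen et al., 2010).

Matching moments does not determine a distribution, however, and any other query depends on which distribution herding selects. Bach et al. (2012) conjectured that, for independent bits and almost every mean, it selects the one of maximum entropy. Bornn et al. (2013) proved this case. Bach et al. also reported experiments in which herding missed the maximum entropy distribution of a model with interactions. To our knowledge, the following questions have remained open.

**The Maximum Entropy Problems:** *Does the empirical distribution of the herding samples converge? What form can its limit take? For which models is the limit the maximum entropy distribution?*

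We start from the idea behind the pruning guarantee of Ye et al. (2020). If the convex hull of the candidates contains a ball around the target, then greedy selection with equal weights keeps the unnormalized residual bounded. They use this to get a fast rate. We use it to get finiteness. With integer features, a bounded residual has finitely many possible integer parts, while its fractional part rotates on a torus. Herding is therefore a finite automaton driven by a rotation.

**Herding Has Polynomial Frequencies.** For almost every moment vector, the automaton settles on a finite union of polytopes. The empirical distribution converges from almost every initialization. The average of its limits is a vector of polytope volumes, and these are polynomials in the moments.

**Multiplication vs. Division.** Maximum entropy for independent variables multiplies marginals. On a chain of three variables it must also divide, since
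$$p(x_1,x_2,x_3)=p(x_1,x_2)\,p(x_2,x_3)/p(x_2).$$
We prove that only independence models have polynomial maximum entropy probabilities. No linear reparameterization of the features removes this obstruction.

**Rethinking Herding as a Learner.** A graph that is not a disjoint union of cliques contains an induced path on three vertices. We show that this path is enough to make every run of standard herding fail on an open set of moments. The probability of one state can be underestimated by an arbitrarily large factor.

**Notation.** We write $[r]=\{1,\dots,r\}$ and $\mathbb T=\mathbb R^d/\mathbb Z^d$. Volume and "almost every" refer to Lebesgue measure. For $B\subseteq\mathbb R^d$ and $\theta\in\mathbb T$, the *fiber* of $B$ is $B_\theta=B\cap(\theta+\mathbb Z^d)$.

## 2 Problem and Method

Let $X$ be a finite set of states with features $\phi:X\to\mathbb R^d$, and let $M=\operatorname{conv}\phi(X)$. For $\mu\in\operatorname{int}M$, let $p^*_\mu$ be the distribution of largest entropy with $\mathbb E\phi=\mu$. It is the unique distribution with mean $\mu$ whose logarithm is an affine function of $\phi$, and it is real analytic in $\mu$ (Brown, 1986).

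Fix an inner product $\langle u,v\rangle=u^\top Qv$, with norm $\|\cdot\|$. Herding starts from a weight $w_0$ and iterates
$$
x_{t+1}\in\arg\max_{x\in X}\langle w_t,\phi(x)\rangle,\qquad w_{t+1}=w_t+\mu-\phi(x_{t+1}). \tag{1}
$$
A *run* is any sequence satisfying (1), with any $w_0$ and any choices at ties. Let $\hat p_n$ be the empirical distribution of $x_1,\dots,x_n$. We ask whether $\hat p_n\to p^*_\mu$.

If the features have equal norms and $w_0=\mu$, then (1) adds the state that minimizes $\|\mu-\mathbb E_{\hat p_{t+1}}\phi\|$. This is exactly the greedy forward selection of Ye et al. (2020), with states in place of neurons.

Allowing a general $Q$ has two uses. First, replacing $\phi$ by $B\phi$, with $B$ invertible, amounts to taking $Q=B^\top B$ and leaves the statistical model unchanged. Second, it covers redundant integer features such as indicators. For these, subtract one feature vector from $\phi$ and $\mu$, project $w_t$ onto the span of the feature differences, and use a basis of the lattice that the differences generate. The selected states are unchanged, and $Q$ is the Gram matrix of the basis.

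## 3 Theoretical Analysis

There are three general results, each for almost every $\mu$.

*i) Herding converges from almost every initialization, and an average of its finitely many limits is polynomial in $\mu$.*

*ii) Outside independence models, at least one of these limits differs from $p^*_\mu$.*

*iii) For almost every $Q$, all runs converge. Outside independence models, none of them converges to $p^*_\mu$.*

The proofs are in the appendix.

### 3.1 General Form of the Limit

**Assumption 1 (Integer Features).** *The points $\phi(x)$ are distinct elements of $\mathbb Z^d$. They affinely span $\mathbb R^d$, and each is a vertex of $M$.*

Let $\mathbb K$ be the field generated by the entries of $Q$. Let $\mathbb K[\mu]$ be the set of values at $\mu$ of polynomials with coefficients in $\mathbb K$. For standard encodings, $\mathbb K=\mathbb Q$.

**Assumption 2 (Generic Moments).** *The vector $\mu$ lies in $\operatorname{int}M$, and no nonzero polynomial over $\mathbb K$ vanishes at $\mu$.*

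Since $\mathbb K$ is countable, Assumption 2 holds for almost every $\mu\in M$. Let $C_x$ be the cone of weights at which $x$ is selected, with ties resolved by a fixed order on $X$.

**Proposition 1 (Polyhedral Attractor).** *Under Assumptions 1 and 2, there are an integer $r\ge1$ and a finite union $A$ of bounded convex polyhedra with the following properties.*

*(a) Every run eventually stays in $A$. Almost every fiber of $A$ has $r$ points, so $\operatorname{vol}A=r$.*

*(b) There are distributions $q_1,\dots,q_s$, with $s\le r$, such that $\hat p_n$ converges to one of them for almost every $w_0$. Each is the limit for a set of $w_0$ of positive measure.*

*(c) There are positive integers $r_j$ with sum $r$ such that, for all $x$,*
$$
\sum_j\frac{r_j}{r}\,q_j(x)=\frac{\operatorname{vol}(A\cap C_x)}{r}\in\mathbb K[\mu].
$$

**Remark.** The vertex condition is automatic for $0/1$ or $\pm1$ features, and it loses nothing for our question. A state that is not a vertex can be selected only at a tie, and Assumption 2 allows only finitely many ties in a run.

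### 3.2 When the Limit Can Have Maximum Entropy

Call $(X,\phi)$ an *independence model* if $X$ can be identified with a product $K_1\times\dots\times K_m$ so that the affine functions of $\phi(x)$ are exactly the sums $g_1(x_1)+\dots+g_m(x_m)$. The case $m=1$ is the saturated model.

**Theorem 2 (Polynomial Obstruction).** *Let Assumptions 1 and 2 hold, and suppose $(X,\phi)$ is not an independence model. Then $p^*_\mu(x)\notin\mathbb K[\mu]$ for some $x$. Consequently, for a set of $w_0$ of positive measure, $\hat p_n$ converges to a limit other than $p^*_\mu$.*

This holds for every $Q$, including the Euclidean one.

### 3.3 Every Run Under a Generic Inner Product

**Assumption 3 (Non-resonance).** *No two nonzero vectors of $\mathbb Z^d$ are orthogonal for $\langle\cdot,\cdot\rangle$.*

This excludes countably many hyperplanes in the space of symmetric matrices, so it holds for almost every $Q$.

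**Theorem 3 (Every Run).** *Under Assumptions 1, 2 and 3, $\hat p_n$ converges along every run, and all entries of its limit lie in $\mathbb K[\mu]$. If $(X,\phi)$ is not an independence model, no run converges to $p^*_\mu$.*

The proof follows the $r$ points of a fiber of $A$ together. When the fiber crosses a decision boundary, non-resonance lets at most one of them change its choice. Two permutations cannot differ at only one point, so the dynamics on $A$ glue into translations of tori.

### 3.4 Further Discussion

The Euclidean inner product on standard features is generally resonant. For it, we do not prove that every run fails at almost every $\mu$. Theorem 2 gives failure on a set of initializations of positive measure at almost every $\mu$. Section 4 gives failure of every run on an open set of $\mu$, which also includes rational moment vectors. We make no claim about features that do not lie in a lattice, or about success on independence models with arbitrary $Q$.

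## 4 Herding on Markov Random Fields

Consider finitely many variables, each with a finite set of at least two values. Let $\mathcal F$ be a family of nonempty sets of variables that covers all of them, with no member contained in another. The features are the indicators $\mathbf 1[x_F=a]$, for $F\in\mathcal F$ and every configuration $a$ of $F$. The inner product is Euclidean. The *interaction graph* joins two variables when some $F\in\mathcal F$ contains both.

**Theorem 4 (Dichotomy).**

*(i) If the members of $\mathcal F$ are pairwise disjoint, then for almost every $\mu$ every run converges to $p^*_\mu$.*

*(ii) Otherwise the model is not an independence model. Theorem 2 applies to it, and so does Theorem 3 under any non-resonant inner product.*

*(iii) Suppose the interaction graph is not a disjoint union of cliques. Then there is a state $\bar x$ such that, for each $\delta>0$, on a nonempty open set of $\mu\in\operatorname{int}M$ every run satisfies*
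$$
\limsup_{n\to\infty}\hat p_n(\bar x)\le\delta\,p^*_\mu(\bar x).
$$

Parts (i) and (iii) determine exactly how far the conjecture of Bach et al. (2012) extends among graphical models.

**Corollary 5.** *Let $\mathcal F$ consist of the maximal cliques of a graph $G$. Fix any initialization rule, such as $w_0=\mu$ or $w_0=0$, and any tie-breaking rule. Herding converges to $p^*_\mu$ for almost every $\mu$ if and only if $G$ is a disjoint union of cliques.*

Being an independence model does not depend on the encoding. Hence Theorems 2 and 3 also apply to the Ising features $x_i$ and $x_ix_j$ on any graph with a vertex of degree at least two.

## 5 Related Works

**Greedy Selection.** The interior ball argument is due to Chen et al. (2010), and Ye et al. (2020) adapted it to network pruning. Lemma 6 below is that argument. Bach et al. (2012) identified herding with a conditional gradient method, and Pronzato (2021) analyzes several variants. These analyses bound the error of the matched moments. They do not identify the distribution.

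**Herding and Entropy.** Bornn et al. (2013) treat independent bits by equidistribution on a torus. Their results for dependent variables concern herded Gibbs sampling, which is given the conditional probabilities. Chen and Welling (2016) survey herding as a dynamical system, including its link with torus translations. Yamashita et al. (2021) modify herding by adding an explicit entropy term.

**Piecewise Translations.** Finite-time stabilization is known for interval translation maps of rank two (Boshernitzan and Kornfeld, 1995) and for generic maps with $d+1$ branches (Volk, 2017). The fiber count in Proposition 1 is an argument of this kind, here for any number of lattice branches. Adler et al. (2017) show that error diffusion on an acute simplex has an invariant tile. We give a short proof of the case needed in Theorem 4(i). On a simplex the moments already determine the frequencies, so the maximum entropy question does not arise there.

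**Closed-Form Likelihood Estimates.** The linear factors in Lemma 8 are an instance of Horn uniformization (Kapranov, 1991; Huh, 2014). Garcia-Puente and Sottile (2010) relate such formulas to linear precision. Clarke and Cox (2020) conjecture that strict linear precision characterizes products of dilated simplices. Lemma 8 is a closely related statement for sets of vertices, and we prove it directly.

## 6 Conclusion

The bounded residual that makes greedy selection match moments quickly also restricts the distributions it can produce. For integer features and generic moments, its average limiting frequencies are polytope volumes. Among graphical models, herding reproduces maximum entropy for almost all moments only on disjoint unions of cliques.

## A Proofs

The proofs use Lemmas 6–8 of Appendix B and Weyl's theorem in the following form. Let $\Lambda$ be a lattice, and suppose $k^\top\tau\notin\mathbb Z$ for every nonzero $k$ in its dual. Then every forward orbit of translation by $\tau$ on $\mathbb R^d/\Lambda$ visits each Jordan measurable set with frequency equal to its normalized volume. In particular, the translation is ergodic and its orbits are dense. Under Assumption 2, this applies whenever $\Lambda\subseteq\mathbb Z^d$ has finite index and $\tau\in q\mu+\mathbb Z^d$ for an integer $q\ge1$.

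Define $H(w)=w+\mu-\phi(x)$ for $w\in C_x$. Modulo $\mathbb Z^d$, this map is rotation by $\mu$. Let $\mathcal N=\{\phi(x)-\phi(y):x\ne y\}$. The *walls* are the hyperplanes $\langle w,\xi\rangle=0$ with $\xi\in\mathcal N$. Assumption 2 gives
$$
\langle t\mu+z,\xi\rangle\ne0\qquad\text{for all } t\in\mathbb Z\setminus\{0\},\ z\in\mathbb Z^d,\ \xi\in\mathcal N. \tag{2}
$$
So a run meets each wall at most once. After finitely many steps it avoids all walls and follows $H$.

### A.1 Proof of Proposition 1

Let $\Omega$ be the absorbing polytope of Lemma 6. Every fiber $\Omega_\theta$ is nonempty: for large $t$, apply $H^t$ to a representative of $\theta-t\mu$ in $[0,1]^d$.

Call $\theta$ *regular* if $\theta+\mathbb Z\mu+\mathbb Z^d$ avoids the walls and $\partial\Omega$. The regular points form a rotation-invariant set of full measure.

**Step 1: The fibers stop shrinking after a bounded time.** Let
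$$
r=\min\{|H^t(\Omega_\theta)|:\ t\ge0,\ \theta\text{ regular}\},
$$
and let the minimum be attained at $(t_0,\theta_0)$. By regularity, a small change of $\theta_0$ translates its fiber and preserves the first $t_0$ choices made from each point of the fiber. So $|H^{t_0}(\Omega_\theta)|=r$ on an open neighborhood $V$ of $\theta_0$.

The open sets $V-t\mu$, $t\ge0$, cover $\mathbb T$. By compactness, those with $t\le t_1$ already cover it, for some $t_1$. Put $N=t_0+t_1$. Since $H^t(\Omega_\theta)\subseteq\Omega_{\theta+t\mu}$, we have $|H^N(\Omega_\theta)|\le r$ for every $\theta$.

Set $A=H^N(\Omega)$. Then $H(A)\subseteq A$, and every run eventually stays in $A$. For regular $\theta$, minimality of $r$ gives $|A_\theta|=|H(A_\theta)|=r$. Thus
$$
H:A_\theta\to A_{\theta+\mu}\ \text{ is a bijection for every regular }\theta. \tag{3}
$$

Fixing the first $N$ choices selects a convex piece of $\Omega$, cut out by conditions $w+t\mu+z_t\in C_{x_{t+1}}$ with $z_t\in\mathbb Z^d$. On this piece $H^N$ is a translation by an element of $N\mu+\mathbb Z^d$. Hence $A$ is a finite union of bounded convex polyhedra, and it is $\mu$-polyhedral in the sense of Lemma 7. This proves (a).

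**Step 2: There are finitely many ergodic components.** Let $A^\circ$ be the union of the regular fibers of $A$. By (3), $H$ is a bijection of $A^\circ$. It is a piecewise translation, so it preserves volume.

If $E\subseteq A^\circ$ is measurable and invariant, then $|E_\theta|$ is invariant under the rotation and hence constant almost everywhere. Therefore $\operatorname{vol}E=\int_{\mathbb T}|E_\theta|\,d\theta$ is an integer. It follows that $A^\circ$ splits, up to null sets, into ergodic components $E_1,\dots,E_s$. Their volumes $r_j$ are positive integers with sum $r$.

**Step 3: The limits.** By Birkhoff's ergodic theorem, for almost every $w_0\in E_j$,
$$
\hat p_n(x)\to q_j(x):=\operatorname{vol}(E_j\cap C_x)/r_j .
$$
Almost every $w_0\in\mathbb R^d$ lies over a regular point, and so its run enters $A^\circ$. Preimages of null sets under $H^t$ are null. This proves (b). Summing over $j$ and applying Lemma 7 to $A\cap C_x$ proves (c). ∎

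### A.2 Proof of Theorem 2

Suppose $p^*_\mu(x)=P_x(\mu)$ for all $x$, where the $P_x$ are polynomials over $\mathbb K$ in $Z=(Z_1,\dots,Z_d)$. Call $u\in\mathbb Z^X$ a *dependency* if $\sum_xu_x=0$ and $\sum_xu_x\phi(x)=0$. Since the features are integers, a function on $X$ is affine in $\phi$ exactly when it is orthogonal to all dependencies.

At $Z=\mu$ we have
$$
\sum_xP_x=1,\qquad\sum_xP_x\,\phi(x)=Z,\qquad\prod_{u_x>0}P_x^{u_x}=\prod_{u_x<0}P_x^{-u_x} \tag{4}
$$
for every dependency $u$. By Assumption 2, these are identities of polynomials.

For $Z$ near $\mu$, the vector $P(Z)$ is positive. By (4) it is a distribution with mean $Z$ whose logarithm is affine in $\phi$, so it equals $p^*_Z$. Analyticity extends this equality to $\operatorname{int}M$. Lemma 8 now shows that $(X,\phi)$ is an independence model, a contradiction.

If every $q_j$ were equal to $p^*_\mu$, Proposition 1(c) would put all entries of $p^*_\mu$ in $\mathbb K[\mu]$. So some $q_j\ne p^*_\mu$, and Proposition 1(b) completes the proof. ∎

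### A.3 Proof of Theorem 3

Choose an open box $U$ around a regular point, with rational corners and sides shorter than $1/2$. We view it both in $\mathbb R^d$ and in $\mathbb T$. If $U$ is small enough, there are distinct $z_1,\dots,z_r\in\mathbb Z^d$ such that, for all $\theta\in U$,
$$
A_\theta=\{s_1(\theta),\dots,s_r(\theta)\},\qquad s_i(\theta)=\theta+z_i .
$$

**Step 1: Returns to $U$ induce constant permutations.** Fix $m\ge1$ such that $W=U\cap(U-m\mu)\subseteq\mathbb T$ is nonempty. Then $W$ is a box. By (3), each regular $\theta\in W$ determines a permutation $\pi_m$ of $[r]$ through
$$
H^m s_i(\theta)=s_{\pi_m(i)}(\theta+m\mu). \tag{5}
$$
We claim that $\pi_m$ does not depend on $\theta$.

For $0\le t<m$, each $H^ts_i(\theta)$ has the form $\theta+t\mu+z$, with the offset $z$ in a finite subset of $\mathbb Z^d$. Cut $W$ by the finitely many hyperplanes
$$
\Pi_{t,z,\xi}=\{\theta:\langle\theta+t\mu+z,\xi\rangle=0\}.
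$$
On each open cell, the choices of all $r$ trajectories are constant, and so is $\pi_m$.

If $\Pi_{t,z,\xi}=\Pi_{t',z',\xi'}$, then $\xi$ and $\xi'$ are parallel and $\langle(t-t')\mu+z-z',\xi\rangle=0$. Equation (2) gives $t=t'$, and Assumption 3 then gives $z=z'$.

Consider two cells that share a facet in $\Pi_{t,z,\xi}$. The choice made at time $t'$ and offset $z'$ is the same in both cells unless $(t',z')=(t,z)$. So each trajectory reaches time $t$ with the same offset in both cells. By (3) these $r$ offsets are distinct, and at most one equals $z$. All other trajectories make the same choices in both cells for all $m$ steps.

The two permutations therefore agree at $r-1$ or more indices, so they are equal. Any two cells of $W$ are joined by a chain of cells sharing facets, which proves the claim.

**Step 2: Gluing into tori.** The boxes $U_m=U+m\mu$, $m\ge0$, cover $\mathbb T$. In the chart $U_m\times[r]$, let $(\theta,i)$ name the point $H^ms_i(\theta-m\mu)$. For $m'>m$, identify $(\theta,i)$ in chart $m'$ with $(\theta,\pi_{m'-m}(i))$ in chart $m$.

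Over a regular point, (3) and (5) show that two labels are identified exactly when they name the same point of $A$. Regular points are dense and the transition permutations are constant, so the identifications are consistent everywhere. They define an $r$-sheeted covering $Y\to\mathbb T$.

Let $S$ send $(\theta,i)$ in chart $m$ to $(\theta+\mu,i)$ in chart $m+1$. This respects the identifications and is a homeomorphism of $Y$ covering the rotation. Each component of a finite covering of $\mathbb T$ is a torus $\mathbb R^d/\Lambda$, with $\Lambda$ of finite index in $\mathbb Z^d$. The map $S$ permutes these components.

Let $Y_0$ be the union of one cycle of components, of length $q$. On each of them, $S^q(y)-y-q\mu$ is continuous with values in the finite set $\mathbb Z^d/\Lambda$, and so is constant. By Weyl's theorem, every $S$-orbit in $Y_0$ is equidistributed in $Y_0$.

**Step 3: Reading off the frequencies.** Finitely many of the $U_m$ cover $\mathbb T$. Let $\Psi(y)\in A$ be the point named by $y$ in the first of these charts that contains it. Outside a closed null set $Y_{\rm bad}$, made of finitely many pieces of hyperplanes, $\Psi$ is locally a translation. The set
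$$
Y_x=\{y\in Y_0:\Psi(y)\in C_x\}
$$
is a finite disjoint union of sets that are $\mu$-polyhedral in the charts. It is Jordan measurable, and its volume lies in $\mathbb K[\mu]$ by Lemma 7.

Take any run. After discarding finitely many steps, it avoids all walls and starts at some $s_i(\theta)$ with $\theta\in U$. Put $y_t=S^t(\theta,i)$, and let $Y_0$ be the cycle containing $y_0$.

For regular $\theta'\in U$ we have $H^ts_i(\theta')=\Psi(S^t(\theta',i))$. Let $\theta'\to\theta$. The left side tends to $w_t$, because the run avoids the walls. The right side tends to $\Psi(y_t)$ whenever $y_t\notin Y_{\rm bad}$. Visits to $Y_{\rm bad}$ have frequency zero, so
$$
\hat p_n(x)\to\operatorname{vol}(Y_x)/\operatorname{vol}(Y_0).
$$
The denominator is an integer, so the limit lies in $\mathbb K[\mu]$. The last assertion follows from Theorem 2. ∎

### A.4 Proof of Theorem 4(i)

Let $\mu$ satisfy Assumption 2. The feature blocks are orthogonal and depend on disjoint variables, so (1) runs separately on each $F\in\mathcal F$. Within a block, it adds $\mu_a>0$ to each coordinate $a$ and subtracts one from a coordinate that was largest.

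We show that each block has $r=1$. Take two runs $w_t,w'_t$ that start in the same regular fiber. Their difference is always an integer vector with sum zero. Let $\ell$ be the smaller of $\liminf_t\max_aw_{t,a}$ and $\liminf_t\max_aw'_{t,a}$, and say it is the first. Put $\epsilon=\min_a\mu_a/2$.

Since $w'_t$ is bounded, every coordinate is selected infinitely often. At a late selection it exceeds $\ell-\epsilon$. Just afterwards it exceeds $\ell-1+\epsilon$, and it then increases until it is selected again. So eventually $w'_{t,a}>\ell-1+\epsilon$ for all $a$.

There are arbitrarily late times with $w_{t,a}<\ell+\epsilon$ for all $a$. At such a time, the integers $w_{t,a}-w'_{t,a}$ are all less than one and sum to zero. Hence the two runs merge, and (3) forces $r=1$.

Let $A^F$ and $C^F_a$ be the attractor and cones of block $F$. Eventually, selecting $x$ requires $w_t\in\prod_F(A^F\cap C^F_{x_F})$. Weyl's theorem on the product torus gives
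$$
\limsup_n\hat p_n(x)\le\prod_F\operatorname{vol}(A^F\cap C^F_{x_F}).
$$
The right sides sum to one over $x$, because each $A^F$ has volume one. So $\hat p_n$ converges to this product distribution. Its moments are $\mu$ by Lemma 6, and therefore it is $p^*_\mu$. ∎

### A.5 Proof of Theorem 4(ii)

Suppose the model is an independence model for some identification $X=K_1\times\dots\times K_m$. A sum $\sum_jg_j$ with two nonconstant terms takes at least three values. So each indicator $\mathbf 1[x_F=a]$ depends on a single factor.

Nonempty events that depend on different factors intersect. For fixed $F$ the events $\{x_F=a\}$ are disjoint, so they all depend on the same factor. Thus $x_F$ is a function of that factor.

If distinct $F,F'\in\mathcal F$ share a variable, their factors coincide, since that variable is nonconstant. Every function of $x_{F\cup F'}$ is then affine in $\phi$.

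Choose two values for each variable in $F\cup F'$, fix the other variables, and take the alternating sum over the resulting cube. No member of $\mathcal F$ contains $F\cup F'$, so this sum vanishes on every affine function of $\phi$. It does not vanish on the indicator that $x_{F\cup F'}$ equals a given corner. This is a contradiction. ∎

### A.6 Proof of Theorem 4(iii)

We work in the original indicator coordinates, and $D$ denotes the diameter of $M$. The graph has an induced path $i$–$j$–$k$. Call two values of each variable $0$ and $1$. A string such as $101$ denotes the state with those values of $(x_i,x_j,x_k)$ and all other variables zero. We take $\bar x=101$.

Write $e_x=\phi(x)-\phi(000)$ and $\nu=\mu-\phi(000)$. Herding selects a state of largest *score* $\langle w,e_x\rangle$ and adds $\nu-e_x$ to $w$. Since the features are $0/1$ vectors, $\langle e_x,e_{x'}\rangle\ge0$ always, and $\|e_x\|\ge1$ for $x\ne000$.

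Put $u=e_{100}$, $v=e_{001}$ and $s=e_{010}$, which are linearly independent. No member of $\mathcal F$ contains both $i$ and $k$, so $u\perp v$ and $e_{101}=u+v$. The product $\langle u,s\rangle$ counts the members containing $i$ and $j$, so it is positive. Likewise $\langle v,s\rangle>0$. Hence
$$
s=au+bv+h,\qquad a,b>0,\qquad 0\ne h\perp u,v.
$$

**Step 1: Two geometric implications.** Let $\alpha u+\beta v+\zeta s$ be the orthogonal projection of $w$ onto $\operatorname{span}(u,v,s)$. Let $y_u,y_v,y_s$ be the inner products of $w$ with $u,v,s$. Then
$$
\zeta=\frac{y_s-ay_u-by_v}{\|h\|^2},\qquad\alpha=\frac{y_u}{\|u\|^2}-a\zeta,\qquad\beta=\frac{y_v}{\|v\|^2}-b\zeta. \tag{6}
$$
There are $c>0$ and $\epsilon\in(0,1)$, depending only on the model, such that whenever $y_u,y_v,y_s\le\epsilon$,
$$
y_s\ge0\ \text{ and }\ |\alpha|\ge\tfrac14\ \Longrightarrow\ \beta\le-2c, \tag{7}
$$
$$
y_u\ge0\ \text{ and }\ y_v\ge0\ \Longrightarrow\ \beta\ge-c. \tag{8}
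$$

To see this, first let the three scores be nonpositive. If $y_s=0$, then $\alpha$ and $\beta$ are both combinations of $y_u,y_v$ with strictly positive coefficients. So $|\alpha|\ge1/8$ implies $\beta\le-3c$ for a suitable $c$. If $y_u=y_v=0$, then $\beta\ge0$. In general, replacing each score by its minimum with zero changes $\alpha$ and $\beta$ by $O(\epsilon)$. This gives (7) and (8) for small $\epsilon$. We also require $(a+b)\epsilon\le\|h\|^2$.

**Step 2: The moments.** Choose $1/4>\lambda\ge\rho\ge\sigma>0$, in that order, such that
$$
4\lambda D^2|X|\le\epsilon,\qquad\frac\lambda2\Big(\frac1{4\rho}-2\Big)>3+\frac{\epsilon+2c}{b},\qquad2\sigma L<c, \tag{9}
$$
where $L=\lceil4/\rho\rceil$. The point $\mu_0=\phi(000)+\lambda s+\rho u+\sigma v$ belongs to $M$. Consider all $\mu\in\operatorname{int}M$ with $\|\mu-\mu_0\|<\eta$, which form a nonempty open set. For small $\eta$,
$$
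\|\nu\|\le4\lambda D,\qquad\alpha(\nu)\in[\rho/2,2\rho],\qquad\beta(\nu)\le2\sigma,\qquad\zeta(\nu)\in[\lambda/2,1].
$$
Below, constants in $O(\eta)$ may depend on $\lambda,\rho,\sigma$ and the model, but not on the run.

Let $E=\{000,100,001,101,010\}$. The function
$$
\sum_{l\notin\{i,j,k\}}\mathbf 1[x_l\ne0]+\sum_{l\in\{i,j,k\}}\mathbf 1[x_l\notin\{0,1\}]+\mathbf 1[x_i=x_j=1]+\mathbf 1[x_j=x_k=1]
$$
is affine in $\phi$, vanishes on $E$, and is at least one elsewhere. So $p^*_\mu(X\setminus E)=O(\eta)$. By Lemma 6, selections outside $E$ also have upper frequency $O(\eta)$.

Write $p=p^*_\mu$. The moment conditions give $p(100)+p(101)=\rho+O(\eta)$ and $p(001)+p(101)=\sigma+O(\eta)$. Since $e_{101}=u+v$, we also have $p(000)p(101)=p(100)p(001)$. For small $\eta$, either $p(101)\ge\sigma/4$, or $p(100)\ge\rho/2$ and $p(001)\ge\sigma/2$. In both cases
$$
p^*_\mu(101)\ge\rho\sigma/4. \tag{10}
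$$

**Step 3: All scores are eventually at most $\epsilon$.** The average number of nonzero variables tends to $\lambda+\rho+\sigma+O(\eta)<1$. So $000$ is selected at some time, and all scores are nonpositive at that time.

One step raises a score by at most $\|\nu\|D\le\epsilon/|X|$. Selecting $x\ne000$ also subtracts at least one from the score of $x$. During the next $|X|$ steps, therefore, all scores are at most $\epsilon<1$, and no $x\ne000$ is selected twice. Thus $000$ is selected again, and the argument repeats. We discard the steps before the first selection of $000$.

**Step 4: The coordinate $\zeta$ is rarely below $-3$.** When $010$ is selected, $y_s\ge0$. By (6), $\zeta\ge-1$ before that step, and so $\zeta\ge-2$ after it. Any other selection in $E$ raises $\zeta$ by $\zeta(\nu)$.

Hence the potential $\max(0,-2-\zeta)$ does not increase at selections in $E$. It drops by at least $\lambda/2$ at those with $\zeta<-3$. At other selections it rises by at most a constant. It follows that times with $\zeta<-3$ have upper frequency $O(\eta)$.

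Call $t$ *good* if, at each of $w_{t-L},\dots,w_t$, we have $\zeta\ge-3$ and the selected state lies in $E$. Times that are not good have upper frequency $O(\eta)$.

**Step 5: The state $101$ is never selected at a good time.** Suppose it is selected at $w_t$. Then $y_u+y_v\ge\max(y_u,y_v)$, so (8) gives $\beta(w_t)\ge-c$. A selection in $E$ raises $\beta$ by at most $2\sigma$. By (9), $\beta>-2c$ throughout the window $[t-L,t]$. By (6), throughout this window,
$$
-3\le\zeta\le(\epsilon+2c)/b. \tag{11}
$$

In the window, $\alpha$ advances modulo one by $\alpha(\nu)$ per step, and it makes at least two full turns. So there are at least $1/(4\rho)-1$ consecutive weights with $\alpha\bmod1\in[1/4,3/4]$. By (7), the state $010$ is selected at none of them. Between the first and the last, $\zeta$ therefore rises by at least $\frac\lambda2\big(\frac1{4\rho}-2\big)$. This contradicts (9) and (11).

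Thus $\limsup_n\hat p_n(101)=O(\eta)$ for every run. Together with (10), this proves the claim once $\eta$ is small enough in terms of $\delta$. ∎

## B Technical Lemmas

**Lemma 6 (Bounded Residual).** *If $\mu\in\operatorname{int}M$, there is a polytope $\Omega$ with rational vertices that no run leaves. Every run enters $\Omega$ within a time bounded in terms of $\|w_0\|$. In particular, $\|\mathbb E_{\hat p_n}\phi-\mu\|=O(1/n)$.*

Call a bounded set *$\mu$-polyhedral* if it is a finite Boolean combination of half-spaces $\{w:a^\top w\le c_0+c^\top\mu\}$, with $a,c\in\mathbb K^d$ and $c_0\in\mathbb K$.

**Lemma 7.** *The volume of a $\mu$-polyhedral set lies in $\mathbb K[\mu]$.*

**Lemma 8.** *Under Assumption 1, suppose there are real polynomials $P_x$ with $p^*_Z(x)=P_x(Z)$ for all $x$ and all $Z\in\operatorname{int}M$. Then $(X,\phi)$ is an independence model.*

### B.1 Proof of Lemma 6

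Let $M$ have diameter $D$ and contain the ball of radius $\gamma$ around $\mu$. The selected state satisfies $\langle w_t,\phi(x_{t+1})-\mu\rangle\ge\gamma\|w_t\|$. Hence
$$
\|w_{t+1}\|^2\le\|w_t\|^2-2\gamma\|w_t\|+D^2 .
$$
If $\|w_t\|\ge D^2/\gamma$, this gives $\|w_{t+1}\|\le\|w_t\|-\gamma/2$. Otherwise $\|w_{t+1}\|\le D^2/\gamma+D$.

Put $R=D^2/\gamma+D+\gamma$. Every run reaches the ball of radius $R$ around the origin, and one step maps that ball into the ball of radius $R-\gamma/2$. Any rational polytope between the two balls can serve as $\Omega$. Finally, $\mathbb E_{\hat p_n}\phi-\mu=(w_0-w_n)/n$. ∎

### B.2 Proof of Lemma 7

Up to a null set, the set is a disjoint union of bounded cells of the arrangement of its defining hyperplanes. Each vertex of a cell solves a nonsingular linear system with matrix over $\mathbb K$ and right side in $\mathbb K[\mu]^d$. So its coordinates lie in $\mathbb K[\mu]$. Triangulate each cell using its vertices. The volume of each simplex is $\pm1/d!$ times a determinant with entries in $\mathbb K[\mu]$. ∎

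### B.3 Proof of Lemma 8

The identities (4) hold on $\operatorname{int}M$, and hence identically. By continuity, $P(Z)$ is a distribution with mean $Z$ for every $Z\in M$. If $Z$ lies in a face of $M$, then $P(Z)$ is supported on the vertices of that face.

**Step 1: All factors are affine.** Write $P_x=c_x\prod_{j\in J}g_j^{m_j(x)}$. Here the $g_j$ are pairwise non-proportional irreducible real polynomials, each dividing some $P_x$.

By unique factorization, the last identity in (4) makes $m_j$ orthogonal to every dependency. So $m_j(x)=\ell_j(\phi(x))$ for a nonzero affine function $\ell_j$. The first two identities give
$$
\ell_j(Z)=\sum_xm_j(x)P_x(Z).
$$
Every term on the right is divisible by $g_j$. Therefore $\ell_j$ is nonconstant and proportional to $g_j$. After changing the constants,
$$
P_x=c_x\prod_{j\in J}\ell_j^{\,m_j(x)}. \tag{12}
$$
Each $m_j$ vanishes at some state, since otherwise $\ell_j$ would divide $\sum_xP_x=1$.

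**Step 2: All exponents are zero or one.** Let $[\phi(x),\phi(y)]$ be an edge of $M$. At the point $(1-t)\phi(x)+t\phi(y)$ we have $P_x=1-t$ and $P_y=t$. Comparing degrees in $t$ with (12) gives
$$
\sum_{j:\,m_j(x)\ne m_j(y)}m_j(x)=\sum_{j:\,m_j(x)\ne m_j(y)}m_j(y)=1 .
$$
So along an edge one exponent changes from $1$ to $0$, one changes from $0$ to $1$, and the others stay fixed. The edge graph of $M$ is connected and each $m_j$ vanishes somewhere. Hence all exponents are $0$ or $1$.

Put $S_x=\{j:m_j(x)=1\}$. Since $P_x(\phi(y))=\mathbf 1[x=y]$, we have $c_x=1$ and $P_x=\prod_{j\in S_x}\ell_j$, and the sets $S_x$ are distinct.

**Step 3: The product structure.** Fix a state $o$ and put $S=S_o$. Each neighbor $y$ of $o$ in the edge graph has $S_y=(S\setminus\{i\})\cup\{j\}$ for some $i\in S$ and $j\notin S$.

Two distinct neighbors $y,y'$ cannot use the same $j$. If they did, every $\ell_l$ with $l\in S\cup\{j\}$ would be positive at the midpoint of the edge from $o$ to $y$. Then $P_{y'}$ would be positive there, although $y'$ is not on that edge.

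The edges at $o$ span $\mathbb R^d$ and each $\ell_j$ is nonconstant. So every $j\notin S$ is used by exactly one neighbor. Let $\iota(j)\in S$ be the index that it replaces. The sets $K_i=\{i\}\cup\iota^{-1}(i)$, $i\in S$, partition $J$.

The sum $\sum_{j\in K_i}\ell_j$ equals one at $\phi(o)$ and is constant along every edge at $o$. It is therefore identically one. Thus each $S_x$ is a transversal, meaning that it contains exactly one element of every $K_i$. Moreover,
$$
\sum_{x\in X}\prod_{j\in S_x}\ell_j=1=\prod_{i\in S}\sum_{j\in K_i}\ell_j .
$$
The right side expands into one term for each transversal, and all these terms are positive on $\operatorname{int}M$. So every transversal is some $S_x$. This identifies $X$ with $\prod_iK_i$.

Under this identification, $\mathbf 1[x_i=j]=\ell_j(\phi(x))$, so every sum $\sum_ig_i(x_i)$ is affine in $\phi$. Conversely, every affine function of $\phi$ equals $\log p^*_Z$ up to a constant, for some $Z\in\operatorname{int}M$. The function $\log p^*_Z(x)=\sum_i\log\ell_{x_i}(Z)$ is such a sum. ∎
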